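# Support vectors of optimal deep ReLU networks and a cubic form of Vapnik's bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected error of a kernel machine is at most the expectation of $s/l$, where $s$ counts support vectors and $l$ training examples. We determine what remains of this law for fully connected ReLU networks without biases, trained with weight decay and a convex cost with a polyhedral insensitive zone. With one sufficiently wide hidden layer it holds unchanged, for a suitable choice among the optimal networks. With two or more hidden layers, and at most order $s$ outputs, the worst-case order is $s^3/l$, up to logarithms and a factor depending on the depth. The upper bound is free of the widths, the input dimension and the norms of the weights. It covers every strict local minimizer and at least one global minimizer. The lower bound concerns $\epsilon$-insensitive regression with a number of outputs proportional to $s$. It holds for every choice of global minimizer, however wide the network.

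## 1 Introduction

Vapnik [17] bounded the expected error of the optimal hyperplane by the expected fraction of support vectors. Kowalczyk [12] showed that for a broad class of kernel machines this bound is an equality, provided every example with positive cost counts as an error. High probability versions are now known as well [5, 6]. Behind all these results is one fact: deleting an example which is not a support vector leaves the solution unchanged.

Neural networks have support vectors too. For instance, gradient descent on homogeneous networks approaches Kuhn-Tucker points of a maximal margin problem [14]. But without convexity the fact above is lost, since an example which exerts no force on the solution may still rule out a distant competitor. So it is unclear whether few support vectors imply good generalization. The closest result known to us is due to Snyder and Vishwanath [16]. For leaky ReLU networks solving an associated maximal margin problem, they bound the error by roughly the number of neurons times the fraction of support vectors. This is vacuous for wide networks. The compression theory of [6] does cover non-convex problems, but it counts a subsample which reproduces the solution, and that can be much larger than the set of support vectors.

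We show, firstly, that the number of neurons can be removed. At any depth, $s$ support vectors certify an error of order $s^3/l$, under the conditions stated in the abstract. This part combines known tools. Secondly, and this is the main result, the cube cannot be improved for vector-valued regression once there are two hidden layers, whatever the widths. The proof constructs data on which all global minimizers of a deep network can be controlled. They have $O(N)$ support vectors, while of order $N^3$ independent bits remain to be learned from the other examples. Thus for wide networks the exponent in Vapnik's bound jumps from 1 to 3 with the second hidden layer, and then stays at 3.

Section 2 contains the results and proofs, and Section 3 discusses their scope.

## 2 Main results

A *network* of depth $L\ge2$ is a tuple of matrices $\theta=(W_1,\dots,W_L)$. It computes the function $f_\theta:\mathbb R^n\to\mathbb R^q$ given by

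$$h_0(x)=x,\quad z_k(x)=W_kh_{k-1}(x),\quad h_k(x)=\sigma(z_k(x)),\quad f_\theta(x)=z_L(x),$$

where $\sigma(t)=\max(t,0)$ acts on coordinates. Unmarked norms are Euclidean or Frobenius, and $\|\theta\|^2=\sum_k\|W_k\|^2$. For given widths and a sample $(x_1,y_1),\dots,(x_l,y_l)$, a network is *optimal* if it is a global minimizer of

$$R_{reg}[\theta]=\sum_{i=1}^l c(y_i,f_\theta(x_i))+\frac\lambda2\|\theta\|^2. \tag{1}$$

As in [12], a *margin error* is an example with positive cost. We write $R_{exp}[\theta]$ for the probability of a margin error, and $R_{emp}[\theta]$ for its frequency in the sample. A training example is a *support vector* unless $c(y_i,\cdot)$ vanishes on a neighbourhood of $f_\theta(x_i)$. The number of support vectors, with repetitions, is $s(\theta)$.

**Standing assumptions.**

1. The sample is iid and $\lambda>0$.
2. Each $c(y,\cdot):\mathbb R^q\to[0,\infty)$ is convex, and its zero set is an intersection of at most $2q$ closed half-spaces.
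3. The usual measurability conventions apply. The letter $C$ denotes absolute constants, and $C_L$ constants depending only on $L$.

Assumption 2 covers binary and multiclass hinge costs, their powers $p\ge1$, and the $\epsilon$-insensitive costs

$$c(y,\hat y)=\sum_{a=1}^q(|y_a-\hat y_a|-\epsilon)_+^p,\qquad \epsilon>0,\ p\ge1. \tag{2}$$

### 2.1 A representer theorem

A hidden neuron $j$ is *live* if it has a non-zero incoming or outgoing weight. Let $v_j$ be its vector of outgoing weights, and $a_j\in\mathbb R^{s(\theta)}$ the vector of its activations at the support vectors. We call $\theta$ *reduced* if, in each hidden layer, the matrices $v_ja_j^T$ of the live neurons are linearly independent.

The next result applies the width reduction of [11, 15] to the support vectors instead of the whole sample.

**Theorem 2.1.** *Every strict local minimizer of (1) is reduced, and so is at least one optimal network. If a reduced local minimizer has $s$ support vectors, then each $W_k$ has rank at most $s$, each hidden layer has at most $s^2$ live neurons, and the rows of $W_1$ lie in the span of the inputs of the support vectors.*

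**Proof.** Near a local minimizer only the support vectors contribute cost. Shrink $W_k$ on the orthogonal complement of the span of their activations $h_{k-1}(x_i)$. This leaves their outputs unchanged and would lower $\|\theta\|$, so $W_k$ vanishes on that complement. This proves the claims on rows and ranks. Consequently the matrices $v_ja_j^T$ of one layer lie in a space of dimension at most $s^2$.

Suppose that $\sum_jd_jv_ja_j^T=0$ for the live neurons of one layer, with $d\neq0$. Multiply all weights of neuron $j$ by $\sqrt{1+td_j}$. The outputs at the support vectors do not change. Hence $R_{reg}$ is affine in $t$ near $0$, and therefore constant, so the minimizer is not strict. Moreover, the sum of fourth powers of all weights is strictly convex in $t$. A network maximizing this sum over the compact set of optimal networks is therefore reduced. Q.E.D.

In particular, if all optimal networks compute the same function, then it is the function of a reduced one.

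### 2.2 Leave-one-out estimator and the upper bound

Let $\theta^{(l)}$ be an optimal network for an $l$-sample, selected by some fixed rule. We first record what the argument of [12] gives for networks. The second part uses the well-known convexity of wide shallow networks [1, 3].

**Proposition 2.2.** *For every depth and every selection rule, $\mathbf E[R_{emp}[\theta^{(l)}]]\le\mathbf E[R_{exp}[\theta^{(l-1)}]]$. If $L=2$ and the hidden width is at least $lq$, then for some selection rule*

$$\mathbf E[R_{exp}[\theta^{(l-1)}]]\le\frac{\mathbf E[s(\theta^{(l)})]}{l}. \tag{3}$$

**Proof.** Suppose that a network optimal without example $i$ has zero cost at $i$. Then the two minimal risks coincide, so every network optimal for the whole sample has zero cost at $i$. Averaging over $i$ gives the first claim.

For the second, enumerate as $\phi_1,\phi_2,\dots$ the coordinates of $f_\theta$ at a countable dense set of inputs. Select a network minimizing $(R_{reg},\phi_1,\phi_2,\dots)$ lexicographically. Let $\theta$ and $\theta'$ be selected with and without example $i$. Suppose that $i$ is not a support vector of $\theta$, yet $f_\theta\ne f_{\theta'}$.

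Place $\sqrt{1-t}\,\theta$ and $\sqrt t\,\theta'$ side by side. The resulting function and squared norm are convex combinations. For small $t>0$ this wider network has zero cost at $i$, so it precedes $\theta$ in the order for the whole sample. Now multiply the weights of each of its live neurons by $\sqrt{t_j}$, with $t_j\ge0$. The function and the squared norm are linear in $(t_j)$, and fixing the outputs on the sample imposes $lq$ equations. The lexicographic minimum over this polyhedron is attained at a vertex, which has at most $lq$ live neurons. This contradicts the choice of $\theta$.

Thus only support vectors can be leave-one-out margin errors, and (3) follows. Q.E.D.

**Theorem 2.3.** *Let $0<\delta<1$. For any depth, widths and input dimension, with probability at least $1-\delta$ every reduced local minimizer $\theta$ of (1) satisfies*

$$R_{exp}[\theta]\le C\,\frac{(L^2s^3+Lqs)\log(Llq)+\log(2/\delta)}{l},\qquad s=s(\theta). \tag{4}$$

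*If $L=2$ and $q=1$, then $s^3$ can be replaced by $s^2$.*

**Proof.** We may assume $s\le l/2$. As in sample compression [13], fix a set $T$ of $s$ indices and condition on those examples. Let $\mathcal F_T$ be the class of functions of networks with the structure given by Theorem 2.1 for the support vectors $T$. If $s=0$, it contains only the zero function. Otherwise, factoring each $W_k$ through $\mathbb R^s$ describes it by $p\le2Ls^3+qs$ real parameters. For $L=2$, $q=1$ there are at most $s$ live neurons, and $p\le s^2+s$.

Any $M$ polynomials of degree at most $d$ in $p$ variables take at most $(8edM)^p$ sign vectors in $\{-,0,+\}^M$ [8]. Following [2], we apply this layer by layer to $2l$ fixed examples. Once the signs in the earlier layers are fixed, the pre-activations of the next layer are polynomials of degree at most $2L$. The same holds for the affine functions of the output which define the zero set of the cost. In each step $M\le4l^3q$. So $\mathcal F_T$ has at most $\Pi=(64eLl^3q)^{pL}$ patterns of margin errors.

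The probability that some member of $\mathcal F_T$ has $R_{exp}>r$, but no margin error on the other $l-s$ examples, is at most $2\Pi\,2^{-r(l-s)/2}$, provided $r(l-s)\ge8$ [4]. Choose $r$ to make this at most $\delta\,2^{-s-1}l^{-s}$, and sum over $T$ and $s$. Q.E.D.

### 2.3 The lower bound

**Theorem 2.4.** *Let $L\ge3$, let $N\ge2$ be even, and put $n=4N+2$, $q=3N+2$. Take a cost (2), any $\lambda>0$, any $l\ge N^{C_L}$, and any hidden widths not smaller than $N^2+3N+2$. There is a finite family of distributions with the following properties.*

*(i) Under each of them, with probability at least $1-l^{-3}$, every optimal network for an $l$-sample has at most $56N$ support vectors.*

*(ii) For every rule which produces a function $f$ from at most $l$ examples, one of the distributions gives*

$$\mathbf E\,\mathrm{Prob}\big[\|y-f(x)\|_\infty\ge 9\epsilon/8\big]\ge\frac{N^3}{16\,l}.$$

The widths may be arbitrarily large compared with $l$. The data will consist of *anchors*, *guards* and *tests*. There are only $O(N)$ anchor inputs, and only they can produce support vectors. The guards exclude distant competitors. The tests carry the bits to be learned.

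Put $D=3N+2$ and $K=20D$. Let $e_0$ be one of the coordinate vectors $e_a$ of $\mathbb R^D$, and set

$$o=Ke_0,\qquad \Omega=\{x:\|x-o\|_1\le1\},\qquad \mathcal A_1=\{o\}\cup\bigcup_a\{o\pm e_a,\ o+e_a/2\}.$$

The first lemma forces a network of any width to be built from exact isometries. The lower bound on $\|\theta\|$ through the Jacobian, used in Step 2, goes back to Jacot [10]. The essential point here is that inexact guards lead to an exact conclusion.

**Lemma 2.5.** *For a suitable $\gamma=D^{-C_L}$ there is a set $\mathcal G\subset\Omega$ of at most $\gamma^{-2}$ points with the following property. Suppose that a network $\mathbb R^D\to\mathbb R^D$ of depth $L$ satisfies*

$$\|\theta\|^2\le LD,\qquad f_\theta(x)=x\ \text{ on }\mathcal A_1,\qquad \|f_\theta(x)-x\|_\infty\le\gamma\ \text{ on }\mathcal G.$$

*Then $W_k=Q_kQ_{k-1}^T$, where $Q_0=Q_L=\mathrm{Id}$, each $Q_k$ has $D$ orthonormal columns, and $Q_kx\ge0$ for $x\in\Omega$ and $0<k<L$. In particular, $\|\theta\|^2=LD$ and $f_\theta(x)=x$ on $\Omega$.*

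**Proof.** Call a quantity *small* if its norm is at most $D^{C_L}\gamma^{1/C_L}$, with a constant not depending on $\gamma$. We finally take for $\gamma$ a negative integer power of $D$ for which all the small quantities below are less than a suitable constant depending on $L$. Write $f=f_\theta$, and note that $\prod_k\|W_k\|\le B:=D^{L/2}$.

*Step 1: a point with Jacobian near the identity.* Consider scalar networks of depth $L$ with $\prod_k\|W_k\|\le B$. On $M$ inputs of norm at most $K+1$, their Rademacher complexity is at most $(K+1)B(\sqrt{2L\log2}+1)/\sqrt M$ [9]. Draw $\gamma^{-2}$ uniform points from the cube $o+[0,1/D]^D\subset\Omega$. By symmetrization and contraction, some realization $\mathcal G$ ensures the following: for every network satisfying the hypotheses, the mean of $\|f(x)-x\|_1$ over the cube is at most $D^{C_L}\gamma$.

Each coordinate of $f$ is a difference of two convex $B$-Lipschitz functions. This follows by induction on the layers from $\sigma(\varphi-\psi)=\max(\varphi,\psi)-\psi$. For such a convex $\varphi$ we have, almost everywhere,

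$$0\le\frac{\varphi(x+te_a)-\varphi(x)}t-\partial_a\varphi(x)\le\partial_a\varphi(x+te_a)-\partial_a\varphi(x).$$

The right side has integral at most $2Bt$ along any segment parallel to $e_a$. Take $t=\sqrt\gamma$ and average over $o+[0,1/D-t]^D$, which fills at least half of the cube. On average, the matrix of difference quotients of $f$ differs by a small amount both from $\mathrm{Id}$ and from the Jacobian. So at some point with a locally constant activation pattern, the Jacobian is $\mathrm{Id}+\text{small}$.

*Step 2: approximate isometries.* This Jacobian is a product of the $W_k$ and of coordinate projections. Its determinant is therefore at most the product of the $LD$ numbers $\varsigma_{ka}$, the $D$ largest singular values of each $W_k$. Since $\sum\varsigma_{ka}^2\le LD$ and $(\varsigma-1)^2\le\varsigma^2-1-2\log\varsigma$, each $W_k$ has operator norm $1+\text{small}$.

For $x\in\mathcal A_1$ we have $\|f(x)\|=\|x\|$ and $\|z_k\|^2=\|h_k\|^2+\|\sigma(-z_k)\|^2$. Hence $\sigma(-z_k(x))$ is small for $k<L$. It follows that $z_k(x)=V_kx+\text{small}$, where $V_k=W_k\cdots W_1$. In particular $V_L=\mathrm{Id}+\text{small}$, and the bounds on the operator norms give $V_k^TV_k=\mathrm{Id}+\text{small}$.

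*Step 3: the non-linear neurons are small.* Let $Z_k$ have the columns $2(z_k(o+e_a/2)-z_k(o))$, and define $H_k$ in the same way from $h_k$. Then $H_0=Z_L=\mathrm{Id}$ and $Z_k=W_kH_{k-1}$. Both $Z_k$ and $H_k$ equal $V_k+\text{small}$. Put

$$\Gamma_k=Z_k^TZ_k,\qquad \Gamma_k'=H_k^TH_k,\qquad \Delta_k=Z_k-H_k.$$

Each entry of $H_k$ lies between $0$ and the corresponding entry of $Z_k$. Thus

$$\mathrm{tr}(\Gamma_k-\Gamma'_k)\ge\|\Delta_k\|^2. \tag{5}$$

Consider a neuron of layer $k$, with pre-activation $z$ and row $v$ in $V_k$. Let $\zeta$ be the maximum over $\mathcal A_1$ of $|z(x)-v\cdot x|+\sigma(-z(x))$. The sum of $\zeta^2$ over the layer is small. The points $o\pm e_a$ give $v\cdot o\ge\|v\|_\infty-\zeta$. If the neuron has a non-zero row in $\Delta_k$, then $z$ is negative at $o$ or at some $o+e_a/2$. In that case $v\cdot o\le\|v\|_\infty/2+\zeta$, so $\|v\|_\infty\le4\zeta$.

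Therefore $Z_k$ and $H_k$, restricted to these rows, are small. As $\Gamma_k-\Gamma'_k=Z_k^T\Delta_k+\Delta_k^TH_k$, we get

$$\|\Gamma_k-\Gamma'_k\|\le\text{small}\cdot\|\Delta_k\|. \tag{6}$$

*Step 4: exact isometries.* Projecting onto the range of $H_{k-1}$, and using $t\ge1+\log t+(t-1)^2/4$ for eigenvalues near $1$, we obtain

$$\|W_k\|^2\ge\mathrm{tr}\big(\Gamma_k(\Gamma'_{k-1})^{-1}\big)\ge D+\log\frac{\det\Gamma_k}{\det\Gamma'_{k-1}}+\frac18\|\Gamma_k-\Gamma'_{k-1}\|^2 .$$

By concavity of $\log\det$ and (5),

$$\log\frac{\det\Gamma_k}{\det\Gamma'_k}\ge\mathrm{tr}\big(\Gamma_k^{-1}(\Gamma_k-\Gamma'_k)\big)\ge\|\Delta_k\|^2-2\|\Gamma_k-\mathrm{Id}\|\,\|\Gamma_k-\Gamma'_k\|.$$

Let $\alpha=\sum_{k=1}^L\|\Gamma_k-\Gamma'_{k-1}\|$ and $d=\sum_{k=1}^{L-1}\|\Delta_k\|$. By (6), $\|\Gamma_k-\mathrm{Id}\|\le\alpha+d$. Summing over the layers gives

$$0\ge\|\theta\|^2-LD\ge\frac{\alpha^2+d^2}{8L}-\text{small}\cdot(\alpha+d)\,d .$$

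Hence $\alpha=d=0$. So $Q_k:=Z_k$ has orthonormal columns and $W_kQ_{k-1}=Q_k$. The norm bound now forces $W_k=Q_kQ_{k-1}^T$.

These matrices are contractions and $f$ preserves the norms of $o\pm e_a$. So no hidden pre-activation is negative at those points, and $Q_kx\ge0$ on their convex hull $\Omega$. Q.E.D.

### 2.4 Construction of the data

Name the coordinates of $\mathbb R^D$ by $0$, $*$, and the elements of three blocks $I,J,A$ of size $N$. For $\xi,w\in\mathbb R^{I\cup J\cup A}$ write

$$[t,\xi]=(K,t,\xi),\qquad r(\beta,w)=(1/K,-\beta,-w),$$

so that $r(\beta,w)\cdot[t,\xi]=1-\beta t-w\cdot\xi$.

Fix an orthogonal matrix $P$ whose rows $\pi_1,\dots,\pi_D$ all have $0$th coordinate $D^{-1/2}$. The ball $\mathcal B=\{x:\|x-o\|\le20\}$ lies in the interior of the cone generated by these rows.

**Reference networks.** Split $J$ into pairs. Consider arrays $\omega=(\omega_{ija})\in\{\pm1\}^{I\times J\times A}$ which change sign when $j$ is replaced by its partner. Such an array has $N^3/2$ free bits. Let $w^{ij}\in\{\pm1\}^{I\cup J\cup A}$ equal $\omega_{ij}:=(\omega_{ija})_a$ on $A$, equal $+1$ at $i$ and $j$, and equal $-1$ elsewhere. Put $r_{ij}=r(1,w^{ij})$.

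For a small $\tau>0$ let $\Sigma=\tau N^{-2}\sum_{i,j}r_{ij}r_{ij}^T$. Let $Q$ consist of the $N^2$ rows $\sqrt\tau\,r_{ij}/N$ and the $D$ rows of $P(\mathrm{Id}-\Sigma)^{1/2}$. Then $Q^TQ=\mathrm{Id}$, and the last $D$ rows are positive on $\mathcal B$. Take $W_1=P$, $W_{L-1}=QP^T$, $W_L=Q^T$, identity matrices in between, and zero weights for unused neurons. This network has squared norm $LD$. On $\mathcal B$ it computes

$$F_\omega(x)=x+\frac{\tau}{N^2}\sum_{i,j}r_{ij}\,\sigma(-r_{ij}\cdot x), \tag{7}$$

which equals $x$ on $\Omega$.

We add $N$ further input coordinates. The symbol $(x;\tilde x)$, with $\tilde x\in\mathbb R^I$, stands for the input $(x,\tilde x/\eta)$, where $\eta>0$ will be small. We identify $x$ with $(x;0)$. For any network, write its first matrix as $(W_1,\eta U)$, so that $z_1=W_1x+U\tilde x$. Then

$$\|\theta\|^2=\|\theta'\|^2+\eta^2\|U\|^2,$$

where $\theta'$ is the network without the added coordinates.

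Let $u\in\mathbb R^D$ be supported on $A$, with entries $2^{-1}N^{-2},\dots,2^{-N}N^{-2}$. All its signed sums are distinct. The reference network $\theta_\omega$ is completed by

$$Ue_i=Pv_i,\qquad v_i=-\sum_{j\in J}(u\cdot\omega_{ij})\,\frac{e_*+e_j}2 .$$

We have $\|v_i\|_1\le1/N$, so $\|\theta_\omega\|^2\le LD+\eta^2$.

**Anchors.** The set $\mathcal A$ consists of the following inputs, at most $22N+12\le28N$ in number:

- (a) the set $\mathcal A_1$;
- (b) $-\pi_1,\dots,-\pi_D$;
- (c) $[t,0]$ for $t=2,4,16$;
- (d) $[1,\pm e_a/4]$ for $a\in I\cup J\cup A$;
- (e) for $i\in I$, the pair $(o;\pm e_i)$ and the pair $(o+e_i\pm u;\pm e_i)$, with matching signs.

For an anchor $x$, let $\mathrm{Box}(x)$ be the smallest coordinate box containing the outputs of all reference networks at $x$. Thus an output coordinate is *pinned* whenever its value does not depend on $\omega$.

At (a) the whole output is pinned to $x$, and at (b) to $0$. By (7) and the pairing, coordinate $0$ is pinned at (c) and (d). For $a\in I\cup J$, the coordinates in $I\cup J$ are pinned at (d) as well. Finally,

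$$r_{i'j}\cdot(o+e_i)=1-w^{i'j}_i,\qquad r_{i'j}\cdot(u+v_i)=u\cdot(\omega_{ij}-\omega_{i'j}).$$

So the sum in (7) vanishes at $o+e_i\pm(u+v_i)$, and it also vanishes at $o\pm v_i\in\Omega$. These four points are therefore the reference outputs at (e). Hence coordinate $0$ is pinned to $K$ at (e), and the coordinates in $A$ are pinned to $0$ at $(o;\pm e_i)$.

**Guards.** These are the points $x\in\mathcal G$, with $\mathrm{Box}(x)=x+[-\gamma,\gamma]^D$.

**Tests.** For $(i,j,a)\in I\times J\times A$ put

$$x_{ija}=\frac{6\epsilon N^2}{\tau}\Big[\frac56,\frac{e_i+e_j+e_a}{12}\Big],\qquad y^+_{ija}=x_{ija}-\frac{11\epsilon}8e_*,\qquad y^-_{ija}=x_{ija}+\frac{7\epsilon}8e_* .$$

By (7) and homogeneity, $f_{\theta_\omega}(x_{ija})-x_{ija}$ equals $\epsilon r_{ij}/2$ if $\omega_{ija}=1$, and $0$ otherwise. So the residual has sup norm $7\epsilon/8$ for the label with sign $\omega_{ija}$, and $11\epsilon/8$ for the other label.

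Call a network *decisive* if its output at each guard lies in the interior of the box, and no number $\|y^\pm_{ija}-f_\theta(x_{ija})\|_\infty$ lies in $[\epsilon,5\epsilon/4]$. This is an open condition on $\theta'$.

**Lemma 2.6.** *Fix widths as in Theorem 2.4. For suitable $\tau,\eta,\rho_0>0$, a network is decisive whenever $\|\theta\|^2\le LD+\eta^2$ and its outputs at all anchors and guards are within sup distance $\rho_0$ of their boxes.*

**Proof.** First consider pairs $(\theta',U)$ which meet all boxes exactly and have $\|\theta'\|^2\le LD$ and $\|U\|\le1$. We show that they are decisive for small $\tau$. Lemma 2.5 applies to $\theta'$ and settles the guards.

Put $g_k=Q_k^Th_k$. Then $z_{k+1}=Q_{k+1}g_k$, the output is $f=g_{L-1}$, and

$$g_k=g_{k-1}+Q_k^T\sigma(-z_k),\qquad g_0:=x+Q_1^TU\tilde x. \tag{8}$$

Since $Q_kx\ge0$ on $\Omega$, each non-zero row of $Q_k$, $0<k<L$, has the form $m\,r(\beta,w)$ with $m>0$, $|\beta|\le1$ and $\|w\|_\infty\le1$. So each such neuron with a negative pre-activation adds a positive amount to coordinate $0$ in (8). Also,

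$$\|g_k-g_0\|_\infty\le K(f-g_0)_0. \tag{9}$$

*Anchors (b).* Here $0=f_0\ge(g_1)_0$, and $g_1=Q_1^T\sigma(-Q_1\pi_a)$. Hence $Q_1\pi_a\ge0$ for every $a$, and $g_1=x$ for inputs $x\in\mathcal B$. Let $\mu$ be the measure which puts mass $m^2$ at $(\beta,w)$ for each non-zero row of $Q_2,\dots,Q_{L-1}$.

*Anchors (c).* In what follows, $O(\cdot)$ may depend on $N$ and $L$. At $[16,0]$ the right side of (9) is $15\tau$. For small $\tau$, each neuron counted by $\mu$ with $\beta\ge1/8$ contributes at least $m^2/2$ to it. Thus $\mu\{\beta\ge1/8\}\le30\tau$.

Let $x=[t,\xi]$ with $0\le t\le4$ and $\|\xi\|_1\le1/4$. If $\beta<1/8$, then $r(\beta,w)\cdot x\ge1/4$. By induction on $k$ in (8), such neurons contribute nothing, and $g_k=x+O(\tau)$. Consequently

$$f(x)-x=\int_{\beta\ge1/8}r(\beta,w)\,\sigma(\beta t+w\cdot\xi-1)\,d\mu+O(\tau^2). \tag{10}$$

Take any sequence of admissible pairs with $\tau\to0$. Along a subsequence, the restriction of $\mu/\tau$ to $\{\beta\ge1/8\}$ converges weakly to a measure $\bar\nu$, and the vectors $Q_1^TUe_i$ converge to some $\bar v_i$.

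The anchors $t=2,4$ give $\int\sigma(2\beta-1)\,d\bar\nu=1$ and $\int\sigma(4\beta-1)\,d\bar\nu=3$. For $\beta\le1$, the function $\sigma(4\beta-1)-3\sigma(2\beta-1)$ is non-negative, and it vanishes only if $\beta\le1/4$ or $\beta=1$. So $\bar\nu$ is carried by these two sets, and its part at $\beta=1$ is a probability measure $\nu$ on the vectors $w$. The part with $\beta\le1/4$ does not contribute to (10) when $t\le1$.

*Anchors (d).* Coordinate $0$ shows that $\int\sigma(\pm w_a)\,d\nu$ have their reference values. Their sum is $1$, so $w_a=\pm1$ almost surely. The other pinned coordinates determine $\nu\{w_a=w_b=1\}$ for $a,b\in I\cup J$. It follows that almost surely exactly one coordinate in $I$ and one in $J$ equal $+1$. Moreover, each class $\{w_i=w_j=1\}$, with $i\in I$ and $j\in J$, has mass $N^{-2}$.

*Anchors (e).* Over each pair, the $0$th coordinates of $g_0$ sum to $2K$, and so do those of $f$. So no neuron with a non-zero row has a negative pre-activation there, and $g_k=g_0$ for all $k$. The first pair shows that $\bar v_i$ vanishes on $A$. The second shows, in the limit, that

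$$|r(1,w)\cdot(u+\bar v_i)|\le1-w_i\qquad\nu\text{-almost surely}.$$

On the class $(i,j)$ this reads $\sum_{a\in A}u_aw_a=r(1,w)\cdot\bar v_i$, and the right side is constant on the class. The signed sums of $u$ are distinct, so *each class is a single atom of $\nu$*.

Let $w$ be the atom of the class $(i,j)$. By (10), $f(x_{ija})-x_{ija}$ converges to $\epsilon\,r(1,w)/2$ if $w_a=1$, and to $0$ otherwise. So the sup norm of every test residual tends to $7\epsilon/8$ or $11\epsilon/8$. As the sequence was arbitrary, we can fix $\tau$ for which all admissible pairs are decisive.

*Choice of $\eta$ and $\rho_0$.* Let a network meet all boxes and have $\|\theta\|^2\le LD+\eta^2$. Lemma 2.5 gives $\|\theta'\|^2\ge LD$, hence $\|U\|\le1$. The pairs which meet all boxes with $\|\theta'\|^2\le LD+\eta^2$ and $\|U\|\le1$ form compact sets. As $\eta\to0$, these decrease to the set treated above. So they are all decisive for some $\eta>0$. With this $\eta$ fixed, the same compactness argument allows us to enlarge the boxes by some $\rho_0>0$. Q.E.D.

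**Proof of Theorem 2.4.** By homogeneity, we can multiply the anchors, the guards, their boxes and $\rho_0$ by a common small factor. So assume that all boxes have sides at most $\epsilon$, and that $\rho_0\le\epsilon/2$.

For each anchor or guard $x$, let $b^-\le b^+$ be the extreme corners of $\mathrm{Box}(x)$. We use two *types* of examples,

$$\big(x,\ b^-+(\epsilon-\rho)\mathbf 1\big)\qquad\text{and}\qquad\big(x,\ b^+-(\epsilon-\rho)\mathbf 1\big),$$

where the *slack* $\rho$ is uniform on $(0,\rho_0/2)$. There are $M\le N^{C_L}$ types.

The distribution indexed by $\omega$ gives probability $1/l$ to the test example $(x_{ija},y_{ija}^{\omega_{ija}})$, for each of the $N^3/2$ free bits. The remaining probability, at least $1/2$, is shared equally by the types. The network $\theta_\omega$ has zero cost on all these examples.

Hence every optimal network has $\|\theta\|^2\le LD+\eta^2$ and total cost at most $\lambda(LD+\eta^2)/2$. Multiplying all inputs by $R^L$ and all weights by $1/R$ has the effect of replacing $\lambda$ by $\lambda/R^2$. So we may take $\lambda$ as small as we wish. For any prescribed $\delta\in(0,\rho_0/2)$, all training residuals of optimal networks then have sup norm at most $\epsilon+\delta$.

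Some type is missing from the sample with probability at most $Me^{-l/(2M)}\le l^{-3}/2$. Choose $\delta$ so small that two slacks in the sample are within $\delta$ of each other with probability at most $l^{-3}/2$. Outside these events, every optimal network is decisive by Lemma 2.6. Thus no test example in the sample is a support vector.

At anchors and guards the outputs are within $\rho_0$ of the boxes. So an example of the first type is a support vector exactly when $\max_a(b^--f_\theta(x))_a\ge\rho$. At a guard this maximum is negative. At an anchor it exceeds the least sampled slack of that type by at most $\delta$, so at most one example of the type is a support vector. The second type is symmetric. This proves (i).

For (ii) we use the classical argument of [7]. Draw the free bits uniformly. A given test is absent from the sample with probability at least $(1-1/l)^l\ge1/4$, and then its bit is independent of the sample. Its two possible labels are $9\epsilon/4$ apart, so any prediction misses one of them by at least $9\epsilon/8$. The average error is at least $\frac{N^3}2\cdot\frac1l\cdot\frac14\cdot\frac12$. Q.E.D.

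Taking for $l$ a fixed power of $N$, we see that the exponent in Theorem 2.3 is exact.

**Corollary 2.7.** *Fix $L\ge3$, $0\le\kappa<3$, and constants $a,b$. For the costs (2), the inequality*

$$\mathbf E[R_{exp}[\theta^{(l-1)}]]\le a\,(\log l)^b\ \frac{\mathbf E[(s(\theta^{(l)})+q)^\kappa]}{l}$$

*cannot hold for all $n$, $q$, $l$ and all distributions. This is so for every rule selecting an optimal network, and for all hidden widths of at least $q^2$, however fast they grow with $l$.*

### 2.5 Narrow networks and binary classification

The width condition in Proposition 2.2 cannot be dropped, even in Vapnik's original setting. The following example also shows that the exponent 2 in the last sentence of Theorem 2.3 is exact.

**Proposition 2.8.** *Let $L=2$, $q=1$, $y=\pm1$ and $c=(1-y\hat y)_+^p$ with $p\ge1$. Let $N\ge2$ be even, $n=2N+2$, $l\ge CN^2$, and let the hidden width be $N+1$. There is a finite family of distributions under each of which, with probability at least $1-l^{-3}$, every optimal network has at most $4N+3$ support vectors. Yet every learning rule has expected misclassification error at least $N^2/(16l)$ under one of them.*

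**Proof.** Use the coordinates $0,*,I,A$, and put $d=2N+1$. Split $I$ into pairs, and let $\omega\in\{\pm1\}^{I\times A}$ have opposite rows within each pair. Let $w^i$ be $0$ at coordinate $0$, $+1$ at $*$ and $i$, $-1$ on the rest of $I$, and $(\omega_{ia})_a$ on $A$. The function

$$f_\omega(x)=\frac1N\sum_{i\in I}\sigma(w^i\cdot x)-\sigma(x_0)$$

is computed by a network with $\|\theta\|^2/2=\sqrt d+1$.

The $4N+3$ anchors are $e_0$, $e_*$, the points $\pm e_a$ for $a\in I\cup A$, and $x'=e_0+(N-2)e_*+\sum_{i\in I}e_i$. At each of them $f_\omega$ is non-zero and independent of $\omega$. Rescale each so that $|f_\omega|=1$, and label it by $f_\omega$. The tests are $x_{ia}=4N(e_i+e_a-e_*)+2e_0$, with labels $\omega_{ia}$. We have $f_\omega(x_{ia})=2\omega_{ia}$.

Suppose that a network with $\|\theta\|^2/2\le\sqrt d+1$ has margin at least $1$ at all anchors. Then

$$\Psi(f):=d^{-1/2}\Big(f(e_*)+\sum_{a\in I\cup A}\big(f(e_a)+f(-e_a)\big)\Big)-f(e_0)\ge\sqrt d+1 .$$

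On the other hand, $|\Psi(\sigma(w\cdot x))|\le\|w\|$, so $\Psi(f)\le\|\theta\|^2/2$. Equality throughout gives $f(x)=\int\sigma(w\cdot x)\,d\nu-\sigma(x_0)$. Here $\nu$ is a probability measure with at most $N$ atoms, carried by vectors with $w_0=0$, $w_*=1$ and all other entries $\pm1$. Moreover $\nu\{w_i=1\}=1/N$ for $i\in I$. The anchor $x'$ makes these $N$ events disjoint, so each is a single atom. Hence $f(x_{ia})=\pm2$.

By compactness, $|f(x_{ia})|>3/2$ still holds if the margins at the anchors are at least $1-\rho_0$, for some $\rho_0>0$. Now repeat the proof of Theorem 2.4, with one type per anchor and $N^2/2$ free bits. The slack is introduced by multiplying the anchor input by $1+\rho$. Q.E.D.

## 3 Brief Discussion of Results

**Role of the second hidden layer.** In a wide shallow network any two solutions can be mixed, and this is what proves (3). In the deep construction, the first layer supplies one vector $\bar v_i$ to all later neurons, and that vector must fit each neuron of a class exactly. Mixing is then impossible. Each of the $N^2$ classes has to commit to one of $2^N$ directions, and examples which are not support vectors decide among them.

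**Scope of the lower bound.** Theorem 2.4 uses vector outputs, and its distributions have no density. Counting every output coordinate of a support vector separately would not restore Vapnik's bound, since that gives only $O(N^2)$ against $N^3$. For wide deep networks with a single output we prove the cubic upper bound, but we do not determine the exact exponent.

**Choice of the minimizer.** Theorem 2.3 needs a reduced local minimizer. It makes no claim about other stationary points, nor about which point gradient descent finds. The lower bounds hold for every way of choosing a global minimizer.

**Support vectors as an error estimate.** For the kernel machines of [12], the fraction of support vectors is an unbiased estimate of the margin error for one example fewer. For optimal deep networks, Theorem 2.4 shows that it can be too small by a factor of order $s^2$. By Theorem 2.3, for reduced networks of fixed depth with $q=O(s)$, this is the worst possible factor up to logarithms.
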